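# Beyond Bipartite Graphs: Adaptive Submodularity Ratio along Paths and Optimality of the Greedy Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a local-to-global theorem for the adaptive submodularity ratio of influence maximization in the triggering model. Each edge has an explicit local factor in $[1/2,1]$, and on every directed graph the ratio is at least the smallest product of these factors along a path. If no path contains more than $d$ correlated edges, the ratio is therefore at least $2^{-d}$, and the greedy policy achieves a $(1-\exp(-2^{-d}))$-approximation. We show that, for every $d$, improving this guarantee by any constant is NP-hard. This holds even on bounded-degree acyclic graphs with unit weights in which every vertex can be selected. More generally, the greedy guarantee $1-e^{-\gamma}$ is optimal in influence maximization for every value $\gamma$ of the ratio. We also show that the worst adaptivity gap on acyclic graphs of depth $L$ is exactly $2^{-L}$.

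## 1. Introduction

Influence maximization is a basic model of sequential decision making on networks. A decision maker selects a seed, watches its cascade, and uses what she has seen to select the next seed. The standard policy is greedy: it always takes the seed with the largest expected gain.

In the independent cascade model, this policy achieves a $(1-1/e)$-approximation because the objective is adaptive submodular (Golovin & Krause, 2011). In the triggering model (Kempe et al., 2003), the edges entering a vertex may be correlated. A failed attempt to activate a vertex can then make the next attempt more promising, and adaptive submodularity is lost.

Fujii & Sakaue (2019) introduced the *adaptive submodularity ratio* $\gamma$ to measure this loss, and proved a greedy guarantee of $1-e^{-\gamma}$. They showed that $\gamma\ge (k+1)/2k$ on bipartite graphs with budget $k$. They also gave non-bipartite graphs on which $\gamma$ tends to zero, and concluded that bipartiteness is essentially necessary.

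Thus $\gamma$ is $1$ without correlation, is at least $1/2$ after one correlated step, and can vanish in general. We ask *how the loss accumulates as influence travels through a network, and whether any efficient policy can avoid it.* We show that the loss multiplies along paths, that nothing else in the graph contributes to it, and that no efficient policy avoids it in the worst case.

**Table 1.** Summary of results. The ratio, greedy and gap columns give lower bounds. Entries marked † are due to Golovin & Krause (2011), ‡ to Fujii & Sakaue (2019), and § to Feige (1998).

| Networks | Adaptive submodularity ratio | Adaptive greedy | NP-hard to beat | Adaptivity gap |
|---|---|---|---|---|
| Independent cascade | $1$ † | $1-1/e$ † | $1-1/e$ § | |
| Bipartite | $\frac{k+1}{2k}$ ‡ | $1-\exp(-\frac{k+1}{2k})$ ‡ | $1/2$ | $\frac{k+1}{2k}$ |
| Acyclic, depth $L$ | $(\frac{k+1}{2k})^L$ | $1-\exp(-(\frac{k+1}{2k})^L)$ | | $(\frac{k+1}{2k})^L$ |
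| Correlation depth $d$ | $2^{-d}$ | $1-\exp(-2^{-d})$ | $1-\exp(-2^{-d})$ | |

**Our Contribution.**

- We bound the adaptive submodularity ratio of every triggering network by a product along paths (Theorem 1). The bound is attained on trees. It contains the known bounds for independent cascades and for bipartite graphs as special cases.
- We prove that the resulting greedy guarantee is the exact polynomial-time threshold at every correlation depth (Theorem 2). Feige's threshold $1-1/e$ is the case $d=0$, and the next two thresholds are $1-e^{-1/2}$ and $1-e^{-1/4}$.
- We determine the worst adaptivity gap on acyclic graphs of each depth (Theorem 3). Depth one supplies the entry left blank in Table 1 of Fujii & Sakaue (2019).

**Organization.** Section 2 gives definitions. Section 3 bounds the ratio, Section 4 shows that the greedy policy is optimal, and Section 5 treats adaptivity gaps. Section 6 discusses related work. Complete proofs are in the appendices.

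## 2. Preliminaries

**Triggering Model.** Let $G$ be a directed graph with vertex set $N$, selectable vertices $V\subseteq N$, and weights $w\colon N\to\mathbb R_{\ge0}$. Paths are directed, have no repeated vertices, and may consist of a single vertex. The *depth* of an acyclic graph is the largest number of edges on a path.

The edges are partitioned into *blocks*, and all edges of a block have the same head. Each block $B$ independently draws a set $T_B\subseteq B$ of *live* edges from a known distribution. Its other edges are *dead*. We write $q_B=\Pr(T_B\ne\emptyset)$.

This is exactly the triggering model, since one may always use a single block per vertex. A finer partition records additional independence. In the independent cascade model, all blocks are singletons. In the linear threshold model, each vertex has one block, and $|T_B|\le1$.

**Definition 1 (Correlation depth).** An edge is *correlated* if its block has at least two edges. The *correlation depth* of a network is the largest number of correlated edges on a path.

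A network of small correlation depth can have cycles, long paths, and arbitrarily many correlated edges.

**Adaptive Influence Maximization.** Let $\Phi$ be the random realization of all edges, and let $R(S)$ be the set reachable from $S$ through live edges. The objective is $f(S,\Phi)=\sum_{u\in R(S)}w(u)$. We use full-adoption feedback: selecting $v$ *activates* $R(v)$ and reveals the states of all edges with tails in $R(v)$.

A partial realization $\psi$ records the feedback from a set $\mathrm{dom}(\psi)$ of seeds. We consider only those of positive probability, and write $\Phi\sim\psi$ for conditioning on $\psi$. A policy $\pi$ selects the set $E(\pi,\Phi)$ and has value $f_{\rm avg}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)]$. For $k\ge1$, let $\Pi_k$ be the set of policies that select at most $k$ seeds, and let $\mathrm{OPT}_k=\max_{\pi\in\Pi_k}f_{\rm avg}(\pi)$. Put
$$\Delta(\pi|\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup E(\pi,\Phi),\Phi)-f(\mathrm{dom}(\psi),\Phi)\,\big|\,\Phi\sim\psi\big],$$
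and define $\Delta(v|\psi)$ in the same way for a single seed $v$.

**Definition 2 (Adaptive submodularity ratio; Fujii & Sakaue, 2019).** With $0/0=1$,
$$\gamma_{\psi,k}=\min_{\psi'\subseteq\psi,\ \pi\in\Pi_k}\frac{\sum_{v\in V}\Pr(v\in E(\pi,\Phi)\mid\Phi\sim\psi')\,\Delta(v|\psi')}{\Delta(\pi|\psi')}.$$

## 3. Bound of Adaptive Submodularity Ratio

For a block $B$, let $m_B=\min\{|B|,k\}$ if $G$ is acyclic, and let $m_B=|B|$ otherwise. Define its *local factor* by
$$\theta_B=1-q_B\,\frac{m_B-1}{2m_B}\in[1/2,1],$$
and write $\theta_e=\theta_B$ for $e\in B$. Edges that are not correlated have factor $1$.

**Theorem 1.** *For every triggering network, partial realization $\psi$, and $k\ge1$,*
$$\gamma_{\psi,k}\ \ge\ \theta_*:=\min_P\prod_{e\in P}\theta_e,$$
*where $P$ ranges over the paths starting in $V$. In particular, $\gamma_{\psi,k}\ge2^{-d}$ at correlation depth $d$, and $\gamma_{\psi,k}\ge(\frac{k+1}{2k})^L$ on acyclic graphs of depth $L$.*

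*Proof sketch.* Fix a target $u$. A failed attempt on a block may raise the success probability of later attempts, and we record this advantage as a *debt*. We then draw an auxiliary random network in which each block activates its head spontaneously with probability equal to its debt. Give a path $P$ the value $\prod_{e\in P}\theta_e^{-1}$. The potential is the expected value of the best auxiliary path to $u$. It does not increase in expectation while a cascade unfolds. Selecting $v$ raises it by at most $\theta_*^{-1}$ times the initial probability that $v$ reaches $u$. The full proof is in Appendix A. ∎

The following tree, essentially that of Chen et al. (2020), shows that the bound is tight at every depth.

**Example 1.** Take a complete $m$-ary tree of depth $L$, directed toward the root. The leaves are selectable. The root has weight $1$, and all other weights are $0$. Each internal vertex has exactly one live incoming edge, chosen uniformly, so $\Delta(v|\emptyset)=m^{-L}$ for every leaf $v$.

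To activate an internal vertex, recursively activate its children one at a time until it becomes active. This policy always activates the root. It uses at most $m^L$ seeds, and $(\frac{m+1}2)^L$ seeds in expectation. For $k\ge m^L$, it follows that $\gamma_{\emptyset,k}\le(\frac{m+1}{2m})^L=\theta_*$.

## 4. Adaptive Greedy Algorithm

For an integer $d\ge0$ and a rational $q\in(0,1]$, let $\mathcal C(d,q)$ be the class of unit-weight instances that have correlation depth at most $d$ and satisfy $q_B\le q$ for every non-singleton block. The last condition is vacuous for $q=1$. In computational statements, block distributions are given as explicit tables.

### 4.1 Approximation Guarantee

**Corollary 1.** *The adaptive greedy policy with $k$ seeds has value at least $(1-e^{-\theta_*})\mathrm{OPT}_k$. On $\mathcal C(d,q)$, for every $\epsilon>0$, it has a randomized polynomial-time implementation with approximation ratio at least*
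$$1-\exp\big(-(1-q/2)^d\big)-\epsilon.$$

The proof is in Appendix B.

### 4.2 Hardness of Approximation

A small ratio need not make an instance hard: the tree of Example 1 is easy to search. Nevertheless, no efficient policy improves on Corollary 1.

**Theorem 2.** *Fix $d\ge0$, a rational $q\in(0,1]$, and $\epsilon>0$. It is NP-hard to approximate $\mathrm{OPT}_k$ on $\mathcal C(d,q)$ within a factor of*
$$1-\exp\big(-(1-q/2)^d\big)+\epsilon.$$
*No randomized polynomial-time policy achieves this factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both statements hold on bounded-degree acyclic graphs of depth $d+1$ with $V=N$.*

*Proof sketch for $q=1$.* We put $d$ layers of search problems on top of a hard coverage instance. Each layer encodes the same formula. If the formula is satisfiable, a vertex can be activated by trying $h$ mutually exclusive and exhaustive options, which takes $(h+1)/2$ trials on average. Otherwise, essentially every trial succeeds with probability at most $1/h$. Each layer therefore halves the effective budget, and only a $2^{-d}$ fraction reaches the coverage instance. Trials are bundled so that seeding a lower layer directly gives no advantage. The full proof is in Appendix C. ∎

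**Corollary 2.** *For every $\gamma\in(0,1]$ and $\epsilon>0$, it is NP-hard to approximate $\mathrm{OPT}_k$ within $1-e^{-\gamma}+\epsilon$ on influence maximization instances whose adaptive submodularity ratios are all at least $\gamma$.*

A single search layer gives a bound for the bipartite setting of Fujii & Sakaue (2019).

**Proposition 1.** *For every $\epsilon>0$, it is NP-hard to approximate $\mathrm{OPT}_k$ within $1/2+\epsilon$ for bipartite influence maximization in the triggering model.*

**Remark 1.** The instances of Theorem 2 with $d=1$ have depth two, so the exact threshold for bipartite graphs remains open between $1-e^{-1/2}$ and $1/2$. The hard instances use general triggering distributions, and we do not claim the same thresholds for the linear threshold model alone.

## 5. Non-adaptive Policies and Adaptivity Gaps

Following Fujii & Sakaue (2019), let $\mathsf{GAP}_k=\max_{S\subseteq V,\,|S|\le k}\mathbb E[f(S,\Phi)]/\mathrm{OPT}_k$. Their general bound multiplies $\gamma_{\emptyset,k}$ by a supermodularity ratio, which can be as small as $1/k$. On graphs of bounded depth, this extra factor is unnecessary.

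**Theorem 3.** *Every acyclic triggering network of depth $L$ satisfies*
$$\mathsf{GAP}_k\ge\Big(\frac{k+1}{2k}\Big)^L.$$
*For each $L$, the infimum of $\mathsf{GAP}_k$ over these networks and all $k$ is $2^{-L}$.*

The proof is in Appendix D.

## 6. Related Work

**Comparison with Fujii & Sakaue (2019).** Their bound for bipartite graphs rests on a quadratic inequality for one sink, which we reuse in Lemma 1. Their reduction to one sink is unavailable when influence passes through intermediate vertices, and the potential of Theorem 1 replaces it. Their example with vanishing ratio has unbounded correlation depth, as Theorem 1 shows every such example must.

**Comparison with Chen et al. (2020).** They proved that adaptive greedy obtains a $1-1/e$ fraction of the *non-adaptive* optimum in the triggering model, and that adaptivity can help by an unbounded factor. Our guarantees are relative to the adaptive optimum. Theorem 3 shows that trees are asymptotically the worst case at each depth. The idea of letting one seed act on many gadgets, so that internal vertices are unattractive, also appears in their construction.

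**Hardness of Approximation.** Our reduction uses the proof system, partition gadget, and list decoding of Feige (1998). The factor two between searching a partition and searching independent sets underlies the hardness of min-sum set cover (Feige et al., 2004). We make this factor compound across layers against adaptive policies. Harshaw et al. (2019) proved that $1-e^{-\gamma}$ is optimal for non-adaptive weakly submodular maximization in the value oracle model. Corollary 2 concerns explicit instances whose objective is submodular in every realization. Golovin & Krause (2011) proved strong hardness for general priors without adaptive submodularity.

**Adaptivity Gaps.** Running a policy on an independent realization is a technique from stochastic probing (Gupta et al., 2017), where Bradac et al. (2019) obtained the tight factor two. We apply such a coupling one layer at a time. For the independent cascade model, Chen & Peng (2019) determined the gap on bipartite graphs, and de Azevedo & Hennebelle (2026) proved $\mathsf{GAP}_k=\Omega(\log\log n/\log n)$ on $n$-vertex graphs. Those results assume independent edges.

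**Local-to-Global Theorems.** Mossel & Roch (2010) showed that submodularity passes from local activation functions to the global influence function without loss. Theorem 1 is an adaptive counterpart for the triggering model, in which a loss is unavoidable.

# Appendices

## A. Proof for Adaptive Submodularity Ratio

**Lemma 1** (Adapted from Fujii & Sakaue, 2019). *Let $r\le m$, and let $\alpha_1,\dots,\alpha_r\ge0$ have sum $a\le q\le1$. Then*
$$\sum_i\alpha_i\Big(1-\sum_{j<i}\alpha_j\Big)\ge\Big(1-q\,\frac{m-1}{2m}\Big)a.$$

*Proof.* The left side equals $a-a^2/2+\sum_i\alpha_i^2/2$. Use $\sum_i\alpha_i^2\ge a^2/m$, and then $a^2\le qa$. ∎

Fix $\psi'\subseteq\psi$ and $\pi\in\Pi_k$. In the rest of this appendix, all probabilities are conditioned on $\Phi\sim\psi'$. Let $A_0$ be the set activated in $\psi'$. The conditioning specifies exactly the states of the edges with tails in $A_0$, so the blocks remain independent.

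All edges from $A_0$ to $N\setminus A_0$ are dead, and we discard them. A block with head outside $A_0$ has been conditioned only on some edges being dead, so it still satisfies $\Pr(T_B\neq\emptyset)\le q_B$. We keep the original values of $q_B$, $m_B$ and $\theta_B$. For such a block and $Q\subseteq B$, write $H_B(Q)=\Pr(T_B\cap Q=\emptyset)$.

**Lemma 2 (Debts).** *There are numbers $\beta_B(Q,r)$, defined for $H_B(Q)>0$ and $0\le r\le m_B$, with the following properties.*

1. $0\le\beta_B(Q,r)\le1-H_B(Q)$.
2. *If $r\ge1$, $X\subseteq B$, and $\alpha=1-H_B(Q\cup X)/H_B(Q)$, then*
$$\beta_B(Q,r)+\frac{H_B(Q)\,\alpha}{\theta_B}\ \ge\ \alpha+(1-\alpha)\,\beta_B(Q\cup X,r-1).$$

*The last term is read as zero when $\alpha=1$.*

*Proof.* We omit the subscript $B$. Set $\beta(Q,0)=0$ and
$$\beta(Q,r)=\max_{X\subseteq B}\Big\{\alpha-\frac{H(Q)\alpha}{\theta}+(1-\alpha)\beta(Q\cup X,r-1)\Big\}.$$
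Property 2 is immediate, and the choice $X=\emptyset$ gives $\beta\ge0$.

Unroll the recursion along maximizers $X_1,\dots,X_r$. Let $\alpha_i$ be the probability, given $T\cap Q=\emptyset$, that $X_i$ is the first of these sets to meet $T$. Then
$$\beta(Q,r)=\sum_i\alpha_i-\frac{H(Q)}{\theta}\sum_i\alpha_i\Big(1-\sum_{j<i}\alpha_j\Big).$$
We have $\sum_i\alpha_i\le\Pr(T\ne\emptyset\mid T\cap Q=\emptyset)\le q_B$. Lemma 1 now gives $\beta(Q,r)\le(1-H(Q))\sum_i\alpha_i\le 1-H(Q)$. ∎

*Proof of Theorem 1.* Fix $u\notin A_0$. We prove
$$\Pr\big(u\in R(E(\pi,\Phi))\big)\le\theta_*^{-1}\sum_{v\in V}\Pr(v\in E(\pi,\Phi))\,\Pr(u\in R(v)).\tag{A1}$$
Multiplying by $w(u)$ and summing over $u\notin A_0$ then proves the theorem.

**Revealing the cascades.** We maintain an active set $A$, initially $A_0$. All blocks with heads in $A$ are fully revealed. Every other block $B$ has a set $Q_B$ of edges found dead, initially empty, and a counter $r_B$, initially $m_B$.

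When $\pi$ selects $v$, we add $v$ to $A$. We then perform *tests* for as long as possible. A test picks a block $B$ with head $y\notin A$ for which
$$X=\{e\in B\setminus Q_B:\text{the tail of }e\text{ is in }A\}$$
is nonempty. If $T_B$ meets $X$, we add $y$ to $A$. Otherwise we add $X$ to $Q_B$ and decrease $r_B$ by one. When no test remains, the revealed information determines the feedback to $\pi$.

Each query concerns a single block. Hence, given the past, a test succeeds with probability $1-H_B(Q_B\cup X)/H_B(Q_B)$.

A block is tested at most $|B|$ times. If $G$ is acyclic, we always test a block whose head is earliest in a fixed topological order, so each block is tested at most once per seed. In both cases, $r_B\ge1$ whenever $B$ is tested.

**The potential.** Given the current state, draw an auxiliary network. Independently for each block $B$ with head outside $A$, choose one of the following outcomes:

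- a set $T\subseteq B\setminus Q_B$, with probability $\Pr(T_B=T)$;
- the symbol $\star$, with probability $\beta_B(Q_B,r_B)$;
- the empty set, with all remaining probability.

The probabilities in the first item are not conditioned on the tests, and they sum to $H_B(Q_B)$. The distribution is therefore well defined by Lemma 2.

The *auxiliary edges* are the edges of the chosen sets. None of them enters $A$. A *source* is a vertex of $A$ or the head of a block with outcome $\star$. Give a path $P$ the value $\prod_{e\in P}\theta_e^{-1}$. Let $Y$ be the largest value of an auxiliary path from a source to $u$, with $Y=0$ if there is none. The potential $\Psi$ is the expectation of $Y$ over the auxiliary network.

Initially all debts vanish and no auxiliary edge leaves $A_0$, so $\Psi=0$. We always have $\Psi\ge0$, and $\Psi=1$ once $u\in A$.

**Selecting a seed.** Adding $v$ to $A$ makes $v$ a source and removes the blocks with head $v$. This increases $Y$ by at most $\theta_*^{-1}$, and only if there is an auxiliary path from $v$ to $u$.

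The auxiliary edge set of a block is distributed as a fresh sample of $T_B$ that is erased if it meets $Q_B$. It can thus be coupled to lie inside a fresh realization. Therefore $\Psi$ increases by at most $\theta_*^{-1}\Pr(u\in R(v))$.

**Performing a test.** Consider a test of $X\subseteq B$ with head $y$ and success probability $\alpha$. Let $H=H_B(Q_B)$. Let $\beta$ be the debt of $B$ before the test, and $\beta'$ its debt after a failure.

Fix the auxiliary outcomes of all other blocks, and write $Y(\cdot)$ for $Y$ as a function of the outcome of $B$. Put $Y_0=Y(\emptyset)$. Let $c$ be the largest value of an auxiliary path from $y$ to $u$, or $0$ if there is none. Such a path uses no edge entering $y$, so $c$ does not depend on the outcome of $B$. With $g=\max\{c-Y_0,0\}$, we have $Y(\star)=Y_0+g$.

Suppose the outcome $T$ meets $X$. Then it contains an edge from $A$ to $y$. Auxiliary paths from $y$ avoid $A$, so this edge can be prepended to any of them. Since $\theta_B\le 1$,
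$$Y(T)\ge\max\{Y_0,c/\theta_B\}\ge Y_0+g/\theta_B.$$
These outcomes have total probability $H\alpha$. For the remaining sets, put
$$\xi=\sum_{T\subseteq B\setminus(Q_B\cup X)}\Pr(T_B=T)\,\big(Y(T)-Y_0\big)\ge0.$$
Before the test, the expectation of $Y$ is thus at least
$$Y_0+(\beta+H\alpha/\theta_B)\,g+\xi.\tag{A2}$$

After a success, $y$ is a source and the edges entering it are removed, so $Y\le Y_0+g$. After a failure, the function $Y(\cdot)$ is unchanged, and its expectation is $Y_0+\beta'g+\xi$. The expectation after the test is therefore at most
$$Y_0+\big(\alpha+(1-\alpha)\beta'\big)\,g+(1-\alpha)\,\xi.\tag{A3}$$
By Lemma 2, (A3) is at most (A2). Averaging over the other blocks shows that a test does not increase $\Psi$ in expectation.

The process has a bounded number of steps. Summing the expected changes of $\Psi$ gives (A1). ∎

## B. Proof for the Adaptive Greedy Algorithm

*Proof of Corollary 1.* We use the recursion of Fujii & Sakaue (2019, Theorem 1). Let $\pi^*\in\Pi_k$ be optimal. For every $\psi$, Theorem 1 gives
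$$k\max_v\Delta(v|\psi)\ge\theta_*\Delta(\pi^*|\psi).$$
Let $F_i$ be the expected value after $i$ greedy steps. By monotonicity of $f$, the mean of $\Delta(\pi^*|\psi)$ over the observations after these steps is at least $\mathrm{OPT}_k-F_i$. Hence
$$\mathrm{OPT}_k-F_{i+1}\le(1-\theta_*/k)(\mathrm{OPT}_k-F_i),$$
which proves the first claim.

On $\mathcal C(d,q)$ we have $\theta_*\ge(1-q/2)^d$. Each $\Delta(v|\psi)$ is the mean of a random variable in $[0,|N|]$ that can be sampled block by block. By Hoeffding's inequality, polynomially many samples suffice to choose a seed whose expected gain is within $\epsilon/k$ of the maximum. The total loss in the recursion is at most $\epsilon\le\epsilon\,\mathrm{OPT}_k$. ∎

## C. Proofs for Hardness of Approximation

### C.1 Label Cover

An *$h$-ary label cover instance* has disjoint variable sets $X_1,\dots,X_h$, an alphabet $\Sigma$, and a set $Z$ of constraints. For each $i\in[h]$, a constraint $z$ contains one variable $x_i(z)\in X_i$ and has a map $\kappa_{z,i}\colon\Sigma\to\Sigma$. The instance has *degree* $D$ if every variable lies in exactly $D$ constraints. In that case $|X_i|=|Z|/D$.

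A labeling $\ell$ of the variables *strongly satisfies* $z$ if the $h$ values $\kappa_{z,i}(\ell(x_i(z)))$ are all equal. It *weakly satisfies* $z$ if at least two of them are equal.

**Theorem 4** (Feige, 1998, Section 2.3). *For every $h\ge2$ and $\sigma>0$, there are a finite alphabet $\Sigma$, an integer $D$, and a polynomial-time map from 3-CNF formulas to $h$-ary instances of degree $D$ over $\Sigma$ with the following properties. If the formula is satisfiable, some labeling strongly satisfies all constraints. Otherwise, every labeling weakly satisfies at most a $\sigma$ fraction of them.*

We call $\sigma$ the *soundness*. Both properties survive taking disjoint copies. They also survive repeating every constraint equally often, which lets us replace $D$ by any multiple.

Suppose each variable $x$ has a list $\Sigma_x\subseteq\Sigma$. Call $z$ *consistent* if $\kappa_{z,i}(\Sigma_{x_i(z)})$ and $\kappa_{z,i'}(\Sigma_{x_{i'}(z)})$ intersect for some $i\ne i'$.

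**Lemma 3.** *Suppose the formula is unsatisfiable and the lists have total size at most $n$. For every $\Lambda\ge1$, at most $Dn/\Lambda+\Lambda^2\sigma|Z|$ constraints are consistent.*

*Proof.* At most $Dn/\Lambda$ constraints contain a variable whose list is longer than $\Lambda$. Label each variable independently and uniformly from its list, or arbitrarily if the list is empty. Every other consistent constraint is weakly satisfied with probability at least $\Lambda^{-2}$, so there are at most $\Lambda^2\sigma|Z|$ of them. ∎

### C.2 Construction

Fix a large integer $h$, and set
$$\delta=1/h,\qquad\theta=1-q\,\frac{h-1}{2h}.$$
Choose an integer $s\ge1$ with $(1-q)^s\le\delta$. Below, a *constant* may depend on $d,q,h$ but not on the formula. The notation $O(\cdot)$ hides dependence on $d$ only.

The graph has layers $U_0,\dots,U_{d+1}$, with edges from $U_{j+1}$ to $U_j$. Every vertex is selectable and has weight $1$. We also define numbers $n_1,\dots,n_{d+1}$ such that each $C_j=|U_j|/n_j$ is a constant. Roughly $n_j$ vertices of $U_j$ will be needed in the satisfiable case. Each layer uses its own label cover instance, and all instances come from the same formula.

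**Coverage layer.** Take an instance with soundness $h^{-5}$, degree $D_0\ge h^2$, constraint set $Z_0$, and variable set $X$. Let
$$U_0=Z_0\times[h]^\Sigma,\qquad U_1=X\times\Sigma,\qquad n_1=|X|=h|Z_0|/D_0\le\delta|U_0|.$$
Add an edge from $(x_i(z),a)$ to $(z,g)$ whenever $g(\kappa_{z,i}(a))=i$. These edges are always live and form singleton blocks.

**Search layers.** For $j=1,\dots,d$, choose the following constants in order:
$$\eta_j=\frac{\delta\theta}{(sh+1)^jC_j},\qquad\Lambda_j=\frac1{\delta\eta_j},\qquad\sigma_j=\frac{\delta}{\Lambda_j^2C_j}.$$
Take an instance with soundness $\sigma_j$ and a degree $D_j$ for which
$$\lambda_j=\eta_jD_j\qquad\text{and}\qquad b_j=h\lambda_j/q$$
are positive integers. Identify $U_j$ arbitrarily with the constraint set of a disjoint union of copies of this instance. Put $n_{j+1}=\theta n_j/\lambda_j$. The layer $U_{j+1}$ has two kinds of vertices.

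- A *trial vertex* $(x,a,J,t)$ consists of a variable $x$, a label $a$, a nonempty set $J$ of at most $b_j$ constraints containing $x$, and an index $t\in[s]$.
- A *sure vertex* $(x,J)$ consists of a variable $x\in X_1$ and a nonempty set $J$ of at most $\lambda_j$ constraints containing $x$.

Each of these vertices has an edge to every $z\in J$. Edges from sure vertices are always live and form singleton blocks.

The edges entering $z$ from trial vertices with index $t$ form one block, denoted $(z,t)$. With probability $1-q$ this block is *off*, and all its edges are dead. Otherwise it is *on* and draws a uniformly random function $g_{z,t}\colon\Sigma\to[h]$. The edge from $(x_i(z),a,J,t)$ is then live exactly when $g_{z,t}(\kappa_{z,i}(a))=i$.

The ratio $|U_{j+1}|/|U_j|$ is a constant, and hence so is $C_{j+1}$.

**Size and budget.** Let $M_j$ be the number of constraints in one copy of the $j$th instance. We start with $M_1\cdots M_d$ disjoint copies of the coverage instance. Inductively, $|U_j|$ is divisible by $M_j\cdots M_d$, so the identifications above are possible.

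Finally, take $W=\lceil C_{d+1}^2/\delta^3\rceil$ disjoint copies of the whole network. From now on, $U_j$ and $n_j$ refer to their union, so the $C_j$ are unchanged. Set
$$k=\big\lfloor\big((1+3\delta)^d+\delta\big)\,n_{d+1}\big\rfloor.$$
The network belongs to $\mathcal C(d,q)$ and has depth $d+1$. Its degrees are bounded by a constant, and it is constructed in polynomial time.

### C.3 Satisfiable Formulas

**Lemma 4.** *If the formula is satisfiable, then $\mathrm{OPT}_k\ge(1-\delta)|U_0|$.*

*Proof.* Let $\ell$ denote a strongly satisfying labeling of each instance. We define a procedure $\mathrm{Activate}(j,Y)$, which *requests* a set $Y\subseteq U_j$. For $j=d+1$, it selects the inactive vertices of $Y$ as seeds. For $j\le d$, it runs the following $sh+1$ stages.

1. For $t=1,\dots,s$, and within each $t$ for $i=1,\dots,h$, run stage $(t,i)$. For every $x\in X_i$, split the inactive members of $Y$ that contain $x$ into as few sets $J$ of size at most $b_j$ as possible. Make one call at level $j+1$ requesting all the resulting vertices $(x,\ell(x),J,t)$.
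2. In the last stage, for every $x\in X_1$, split the inactive members of $Y$ that contain $x$ into as few sets $J$ of size at most $\lambda_j$ as possible. Make one call at level $j+1$ requesting all the resulting sure vertices $(x,J)$.

Two facts follow by downward induction on $j\ge1$. Every call ends with all its requested vertices active. Moreover, a vertex of $U_j$ becomes active, or has an incoming edge revealed, only during a call that requests it.

The policy calls $\mathrm{Activate}(1,\{(x,\ell(x)):x\in X\})$. For a constraint $z$ of any layer, let $c_z$ be the common value of $\kappa_{z,i}(\ell(x_i(z)))$. The call activates all of $U_0$, because $(z,g)$ has an edge from $(x_i(z),\ell(x_i(z)))$ for $i=g(c_z)$.

It remains to count the seeds. Consider a call at level $j\le d$ and a requested vertex $z$ that is inactive when the call starts. It has not been requested before, so its blocks still have their prior distribution. If $z$ enters stage $(t,i)$ inactive, it becomes active in that stage exactly when $(z,t)$ is on and $g_{z,t}(c_z)=i$. The expected number of stages $(t,i)$ that $z$ enters inactive is therefore
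$$\sum_{t=1}^s(1-q)^{t-1}\sum_{i=1}^h\Big(1-q\,\frac{i-1}h\Big)\le\frac{h\theta}q.$$
It enters the last stage inactive with probability $(1-q)^s\le\delta$.

Let $r_jn_j$ be the expected total size of the requests at level $j$, so $r_1=1$. There are at most $(sh+1)^j$ stages at level $j$. In each stage, rounding up the number of sets $J$ adds at most $|U_j|/D_j$ requests. Since $h\theta/(qb_j)=\theta/\lambda_j$,
$$r_{j+1}n_{j+1}\le\frac{\theta+\delta}{\lambda_j}\,r_jn_j+(sh+1)^j\frac{|U_j|}{D_j}.$$
Dividing by $n_{j+1}=\theta n_j/\lambda_j$ gives $r_{j+1}\le(1+2\delta)r_j+\delta$. The expected number of seeds is thus at most $(1+3\delta)^dn_{d+1}$.

The numbers of seeds used in the $W$ copies are independent, and each is at most $|U_{d+1}|/W$. Their sum has variance at most $|U_{d+1}|^2/W\le\delta^3n_{d+1}^2$. By Chebyshev's inequality, it exceeds $k$ with probability at most $\delta$. Stopping the policy after $k$ seeds proves the lemma. ∎

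### C.4 Unsatisfiable Formulas

**Lemma 5.** *If the formula is unsatisfiable, then $\mathrm{OPT}_k\le\big(1-\exp(-\theta^d)+O(\delta)\big)|U_0|$.*

*Proof.* Fix a policy in $\Pi_k$. For $j\ge1$, let $k_j$ be its expected number of seeds in $U_j$, and let $\nu_jn_j$ be the expected final number of active vertices in $U_j$.

**Search layers.** Reveal each cascade by querying edges from active to inactive vertices one at a time. When a vertex becomes active, reveal all its blocks.

Fix $1\le j\le d$. Let $\Sigma_x$ consist of the labels $a$ for which some trial vertex $(x,a,J,t)\in U_{j+1}$ is active at the end. A query in block $(z,t)$ asks, for some $c$ and $i$, whether the block is on and $g_{z,t}(c)=i$. Call the query *clean* if no earlier query in this block had the same $c$ and a different $i$. If a query is not clean, then $z$ is consistent for the final lists.

Given the past, a clean query succeeds with probability at most $q/h$. Indeed, all earlier queries in the block failed, so the block is on with probability at most $q$. Given that it is on, $g_{z,t}(c)$ is either still uniform or known to differ from $i$.

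An active trial vertex causes at most $b_j$ queries, and $b_jq/h=\lambda_j$. An active sure vertex activates at most $\lambda_j$ vertices of $U_j$. Hence clean queries and sure vertices together activate at most $\lambda_j\nu_{j+1}n_{j+1}$ vertices of $U_j$ in expectation.

Every other active vertex of $U_j$ is a seed or is consistent. Lemma 3 applies to the lists in every realization, so the expected number of consistent vertices is at most
$$\frac{D_j}{\Lambda_j}\,\nu_{j+1}n_{j+1}+\Lambda_j^2\sigma_j|U_j|=\delta\lambda_j\nu_{j+1}n_{j+1}+\delta n_j.$$
Using $\lambda_jn_{j+1}=\theta n_j$, we obtain
$$\nu_j\le\frac{k_j}{n_j}+(1+\delta)\theta\,\nu_{j+1}+\delta\quad(1\le j\le d),\qquad\nu_{d+1}\le\frac{k_{d+1}}{n_{d+1}}.$$
Since every $\lambda_j\ge1$, we have $1/n_i\le\theta^{d+1-i}/n_{d+1}$ for all $i$. Unrolling the recursion and using $\sum_ik_i\le k$ gives
$$\nu_j\le(1+\delta)^d\Big(\theta^{d+1-j}\frac{k}{n_{d+1}}+d\delta\Big)\le\theta^{d+1-j}+O(\delta).\tag{A4}$$
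In particular, the seeds and the active vertices outside $U_0$ number $O(n_1)=O(\delta)|U_0|$ in expectation.

**Coverage layer.** Consider a realization in which $n$ vertices of $U_1$ are active, and put $\Sigma_x=\{a:(x,a)\text{ is active}\}$. By Lemma 3 with $\Lambda=h^2$, at most a $\delta n/n_1+\delta$ fraction of $Z_0$ is consistent.

Let $t_z=\sum_i|\Sigma_{x_i(z)}|$. The average of $t_z$ over $Z_0$ is $hn/n_1$. Suppose $z$ is not consistent. Then $(z,g)$ has an active in-neighbor exactly when $g$ takes a prescribed value at one of at most $t_z$ distinct points. This holds for at most a $1-(1-1/h)^{t_z}$ fraction of the functions $g$.

Apply Jensen's inequality over $z$ and over the realization. The expected fraction of $U_0$ with an active in-neighbor is at most
$$1-(1-1/h)^{h\nu_1}+\delta\nu_1+\delta\le1-\exp(-\theta^d)+O(\delta),$$
where we used (A4). Adding the seeds and the other layers proves the lemma. ∎

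### C.5 Completing the Proofs

*Proof of Theorem 2.* We have $\theta^d=(1-q/2)^d+O(\delta)$. For large $h$, the bound of Lemma 5 divided by that of Lemma 4 is at most $1-\exp(-(1-q/2)^d)+\epsilon/2$. This proves NP-hardness.

Suppose a polynomial-time policy achieved the stated factor. Its values in the two cases would be separated by a constant fraction of $|U_0|$. Polynomially many simulations of the policy would then decide satisfiability with bounded error. ∎

*Proof of Corollary 2.* For $\gamma=1$, take $d=0$. Otherwise choose $d$ with $2^{-d}<\gamma$, and a rational $q\in(0,1]$ with $\gamma\le(1-q/2)^d\le\gamma+\epsilon/2$. By Theorem 1, all ratios on $\mathcal C(d,q)$ are at least $\gamma$. Apply Theorem 2 with $\epsilon/2$. ∎

*Proof of Proposition 1.* Take $d=q=s=1$ and omit $U_0$. Let $U_1$ be the constraint set of the search instance, with $n_1=|U_1|$. Make only $U_2$ selectable, and put weight $1$ on $U_1$ and $0$ on $U_2$.

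In the satisfiable case, the proof of Lemma 4 applied to $\mathrm{Activate}(1,U_1)$ gives $\mathrm{OPT}_k\ge(1-\delta)|U_1|$. In the unsatisfiable case, (A4) gives $\mathrm{OPT}_k\le(1/2+O(\delta))|U_1|$. ∎

## D. Proof for Adaptivity Gaps

*Proof of Theorem 3.* Run an optimal deterministic policy on $\Phi$. Let $S_t$ and $A_t$ be its seeds and active vertices after $t\le k$ rounds. Let $\Phi'$ be an independent realization. The *level* of a vertex is the length of the longest path starting there, so every edge leads to a strictly lower level.

For $0\le j\le L$, define a hybrid set $A^j$ from the top level down. A vertex of level at least $j$ belongs to $A^j$ if it belongs to $A_k$. A vertex of level below $j$ belongs to $A^j$ if it is in $S_k$ or has a $\Phi'$-live edge from $A^j$.

Then $A^0=A_k$. Vertices of level $L$ have no incoming edges, so $A^L$ is the set reached from $S_k$ under $\Phi'$. We show that, for every vertex $u$ and every $j<L$,
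$$\Pr(u\in A^{j+1})\ge\frac{k+1}{2k}\,\Pr(u\in A^j).\tag{A5}$$

Condition on the blocks of $\Phi'$ with heads below level $j$. Let $K$ be the set of vertices that reach $u$ through live edges of these blocks, including $u$ itself. Let $K_=$ and $K_>$ be its vertices of level equal to $j$ and above $j$. Condition further on all blocks of $\Phi$ and $\Phi'$ with heads outside $K_=$. The sets $T$ and $T'$ of live edges entering $K_=$ under $\Phi$ and $\Phi'$ remain independent and identically distributed.

For a set $F$ of edges entering $K_=$, say that a run *hits $F$ by round $t$* if $S_t$ meets $K$, or $A_t$ meets $K_>$, or $A_t$ contains the tail of an edge of $F$. By the definition of the hybrids, $u\in A^j$ exactly when the actual run hits $T$ by round $k$. Likewise, $u\in A^{j+1}$ exactly when it hits $T'$ by round $k$.

Consider the *reference run*, obtained from $\Phi$ by making all edges entering $K_=$ dead. It is deterministic under our conditioning. Let $\tau(F)\in[k]\cup\{\infty\}$ be the first round by which it hits $F$.

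The actual and reference runs receive the same feedback before round $\tau(T)$. In round $\tau(T)$, they select the same seed and activate the same vertices above level $j$. Hitting depends only on the seeds and on the active vertices above level $j$. Therefore:

- $u\in A^j$ if and only if $\tau(T)<\infty$;
- $u\in A^{j+1}$ whenever $\tau(T')<\infty$ and $\tau(T')\le\tau(T)$.

Let $\alpha_t=\Pr(\tau(T)=t)$. By Lemma 1 with $m=k$ and $q=1$, the conditional probability of $u\in A^{j+1}$ is at least
$$\sum_{t=1}^k\alpha_t\Big(1-\sum_{i<t}\alpha_i\Big)\ge\frac{k+1}{2k}\sum_{t=1}^k\alpha_t.$$
Averaging over the conditioning proves (A5).

Iterating (A5) and summing with the weights gives $\mathbb E[f(S_k,\Phi')]\ge(\frac{k+1}{2k})^L\,\mathrm{OPT}_k$. Since $S_k$ is independent of $\Phi'$, some fixed set of at most $k$ seeds does at least as well.

For tightness, take $k$ disjoint copies of the tree in Example 1. Every fixed set of $k$ leaves has value $km^{-L}$. Searching the trees one after another activates $(1-o(1))\,k\,(\frac2{m+1})^L$ roots in expectation as $k\to\infty$, by the law of large numbers. Thus $\mathsf{GAP}_k\le(1+o(1))(\frac{m+1}{2m})^L$. Letting $m\to\infty$ gives $2^{-L}$. ∎
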